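# On the Extrapolation of Kernel Regression and Smooth Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression estimates are often evaluated in regions that contain no training data. Minimax rates under covariate shift usually rest on a density ratio or a related measure of overlap, and they give no information in this situation.

This paper determines the minimax exponents without overlap, in every dimension and for general training regions. For rational quadratic kernels and two-layer tanh networks with bounded weights, the risk is $n^{-\omega+o(1)}$, where $\omega$ is a harmonic measure of the region. For the Gaussian kernel it is $n^{-1}\exp((2V+o(1))\log n/\log\log n)$, where $V$ is a Green function of the region. One estimator attains all these rates without knowing the function class or either distribution. For the Gaussian kernel we also locate the horizon of extrapolation, which lies at $\sqrt{\log n/\log\log n}$ bandwidths.

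**Keywords:** statistical learning · covariate shift · extrapolation · kernel methods · minimax rates

## 1 Introduction

This paper addresses regression at locations outside the support of the training data. We observe
$$Y_i=f(X_i)+Z_i,\qquad i=1,\dots,n,$$
where $X_i\sim P$ and $Z_i\sim N(0,1)$ are all independent, $P$ has compact support $K\subset\mathbb R^d$, and $f$ belongs to a class $\mathcal F$. For a test distribution $Q$, the minimax risk is
$$\mathcal R_n(Q)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\int(\hat f-f)^2\,dQ .$$
No relation between $P$ and $Q$ is assumed, and their supports may be disjoint.

Dong and Ma [5] ask under which conditions on the distributions and the function class a nonlinear model is guaranteed to extrapolate. We answer this question, with exact exponents, for stationary kernels with regular spectral tails and for two-layer tanh and erf networks with bounded weights. Set
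$$\ell_n=\frac{\log n}{\log\log n}.$$
For compactly supported $Q$, the risk is
$$\mathcal R_n(Q)=n^{-\omega+o(1)}\qquad\text{or}\qquad \mathcal R_n(Q)=n^{-1}e^{(\rho V+o(1))\ell_n}.$$
The first law applies to classes that are analytic in a tube of finite width around $\mathbb R^d$, and the second to entire classes of order $\rho$. The numbers $\omega$ and $V$ are values of extremal functions of $K$, which we give explicitly for balls and for symmetric convex bodies, respectively.

Ordinary least squares over the class attains these rates, and so does kernel ridge regression. Choosing the design points sequentially in $K$ does not improve them. Knowledge of the class is unnecessary as well: it suffices to select, among the functions fitting the data, one that extends furthest into the complex domain.

The upper bounds replace the evaluation at a point by an integral against a moment matching weight on $K$. The norm of this weight grows polynomially in the number of moments for points in $K$, and exponentially outside. The exponential rate is the price of extrapolation.

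**Related literature.** Ma et al. [13] obtain minimax rates for kernel regression under bounds on the density ratio. Kpotufe and Martinet [12] and Zamolodtchikov [22] use weaker notions of overlap, which still require the test points to lie in $K$. Kalavasis et al. [9] dispense with overlap for polynomials of bounded degree. Mou et al. [14] and Pathak et al. [17] characterize minimax risks by variational problems, in the tradition of Donoho [6]. Explicit rates require solving such a problem, which is done here.

Deterministic extrapolation of analytic functions of one variable is well understood (cf. Demanet and Townsend [3], Grabovsky and Hovsepyan [8], Trefethen [19]). Batenkov et al. [1] obtain the order of the extrapolation range for entire functions of one variable. Vazquez and Bect [20] and Karvonen and Oates [10] discuss the Gaussian kernel for exact data. In several variables, the extremal functions below and the sharpness of the two-constants inequality are classical (cf. Klimek [11], Zakharyuta [21]).

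The recent preprint [7] also concerns minimax risk beyond overlap. Its full text was not available to us, and special cases of our rates may appear there. To our knowledge, the exponents for general regions in $\mathbb R^d$, the results for networks, the adaptive estimator and the exact horizon are new.

**Outline of the paper.** Section 2 introduces the extremal functions and derives two transfer inequalities. Section 3 treats the function classes and constructs their least favorable elements. Section 4 contains the main results, and Section 5 summarizes them.

## 2 The extremal functions

This section bounds an analytic function at an arbitrary point by its norm in $L^2(P)$. We write $\|\cdot\|_P$ for this norm, $\|\cdot\|_A$ for the supremum norm on a set $A$, and $\Pi_j$ for the real polynomials of total degree at most $j$. The tube of width $r$ is
$$S_r=\{z\in\mathbb C^d:|\operatorname{Im}z|<r\}.$$
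The class $\mathcal A_r$ consists of the holomorphic functions on $S_r$ that are real on $\mathbb R^d$ and bounded by $1$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $j$.

The following assumption holds throughout.

**Assumption A.** There is $c_0>0$ such that each $y\in K$ lies in a nondegenerate parallelepiped $A\subset K$ whose uniform distribution $U_A$ satisfies $P\ge c_0U_A$.

This covers densities bounded from below on the closure of a bounded Lipschitz domain, or on a finite union of such sets.

### 2.1 Moment functions outside the support

Siciak's extremal function, also called the pluricomplex Green function of $K$, is
$$V_K(x)=\sup\Big\{\tfrac1j\log|p(x)|:\ j\ge1,\ p\in\Pi_j,\ \|p\|_K\le1\Big\},\qquad x\in\mathbb R^d .$$
It controls the weights reproducing the moments of the point $x$.

**Lemma 2.1** (Moment function). *For $x\in\mathbb R^d$ and $j\ge1$ there is $w_j^x\in L^2(P)$ with $\int p\,w_j^x\,dP=p(x)$ for all $p\in\Pi_j$ and*
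$$\|w_j^x\|_P\le c_0^{-1/2}(j+1)^de^{jV_K(x)} .$$

*Proof.* Dommel and Pichler [4, Theorem 2.2] show that each point of $[0,1]$ has a weight that reproduces its moments up to degree $j$ and has norm at most $j+1$ in $L^2([0,1])$. Taking products and an affine image gives
$$|p(y)|\le(j+1)^d\|p\|_{U_A},\qquad p\in\Pi_j,\ y\in A,\tag{2.1}$$
for every parallelepiped $A$. Assumption A therefore implies $\|p\|_K\le c_0^{-1/2}(j+1)^d\|p\|_P$. Since $|p(x)|\le e^{jV_K(x)}\|p\|_K$, the Riesz representer of $p\mapsto p(x)$ has the stated norm. ∎

*Remark 2.2.* If $K$ is the unit ball of a norm $|\cdot|_K$, then
$$V_K(x)=\operatorname{arcosh}|x|_K,\qquad x\notin K .$$
The upper bound in this classical formula follows by restricting $p$ to the line through $0$ and $x$, where the Chebyshev polynomial $T_j$ is extremal. The lower bound follows by composing $T_j$ with a supporting functional. Every admissible $K$ contains a ball, so $V_K$ is bounded on bounded sets. It vanishes on $K$, and the polynomial $y\mapsto 1-c|y-x|^2$ shows that it is positive for $x\notin K$.

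As in [4], we combine the moment function with a Taylor expansion. Let $g\in\mathcal A_r$, and let $p$ be its Taylor polynomial of degree $j$ at $y\in\mathbb R^d$. Cauchy's estimate on the complex line through $y$ and $x\in\mathbb R^d$ gives
$$|g(x)-p(x)|\le\sum_{i>j}\Big(\frac{|x-y|}r\Big)^i\le\Big(\frac{|x-y|}r\Big)^j,\qquad|x-y|\le\frac r2.\tag{2.2}$$

**Proposition 2.3** (Transfer on wide tubes). *Let $K$ and $x$ lie in the ball of radius $R$ about the origin, and let $r\ge2R$ and $0<\varepsilon\le1/2$. Every $g\in\mathcal A_r$ with $\|g\|_P\le\varepsilon$ satisfies*
$$|g(x)|\le C\log^d(1/\varepsilon)\,\varepsilon^{1-V_K(x)/\log(r/R)},$$
*where $C$ depends only on $P$ and $R$.*

*Proof.* Choose $j=\lceil\log(1/\varepsilon)/\log(r/R)\rceil$ and expand at the origin. By (2.2), $|g-p|\le\varepsilon$ on the ball, so $\|p\|_P\le2\varepsilon$. It follows that $|g(x)|\le\varepsilon+2\varepsilon\|w_j^x\|_P$. Lemma 2.1 and the local boundedness of $V_K$ give the assertion. ∎

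### 2.2 Tubes of fixed width

For a fixed width, the sharp exponent involves a second extremal function. Call $u$ a *competitor* on $S_r$ if it is plurisubharmonic, $u\le0$ on $S_r$ and $u\le-1$ on $K$. Define
$$\omega_r(x)=-\sup\{u(x):u\text{ is a competitor on }S_r\}\in[0,1].$$
Thus $-\omega_r$ is the relative extremal function of $K$ in $S_r$, and $\omega_r=1$ on $K$. For $d=1$, $\omega_r$ is the harmonic measure of $K$ in the strip.

**Lemma 2.4** (Properties of the exponent). *The following hold for $x\in\mathbb R^d$.*

1. *If $0<r<h$, then $\omega_r(x)\le\omega_h(x)\le\omega_r(x)+1-r/h$.*
2. *With $\delta=\operatorname{dist}(x,K)$, we have $\omega_r(x)\le r^2/(r^2+\delta^2)$.*
3. *If $K$ is the ball of radius $a$ about the origin and $|x|\ge a$, then*
$$\omega_r(x)=\frac{I(|x|)}{I(a)},\qquad I(s)=\int_s^\infty\frac{dt}{\sqrt{\cosh(\pi t/r)-\cosh(\pi a/r)}} .$$

*Proof.* A competitor on $S_h$ restricts to one on $S_r$, so $\omega_r\le\omega_h$. Conversely, let $u$ be a competitor on $S_r$ and put $v(z)=|\operatorname{Im}z|/r-1$. Define $\tilde u=\max(u,v)$ on $S_r$ and $\tilde u=v$ elsewhere. As $u\le0$ and $v=0$ on $\partial S_r$, the gluing lemma (cf. [11, Section 2.9]) shows that $\tilde u$ is plurisubharmonic on $\mathbb C^d$. Hence $(r/h)(\tilde u+1)-1$ is a competitor on $S_h$. It follows that $1-\omega_h\ge(r/h)(1-\omega_r)$, which implies the first assertion.

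The second assertion follows from the competitor
$$u(z)=-\frac{r^2+\operatorname{Re}\sum_i(z_i-x_i)^2}{r^2+\delta^2}.$$
The third is proved in Appendix C. ∎

The exponent increases with $K$. Since $K$ contains a ball, the last assertion shows that $\omega_r$ is bounded away from zero on bounded sets.

**Proposition 2.5** (Transfer on a fixed tube). *Let $r>0$ and $0<\varepsilon\le1/2$. Every $g\in\mathcal A_r$ with $\|g\|_P\le\varepsilon$ satisfies*
$$|g(x)|\le C\log^d(1/\varepsilon)\,\varepsilon^{\omega_r(x)},\qquad x\in\mathbb R^d,$$
*where $C$ depends only on $P$ and $r$.*

*Proof.* Fix $y\in K$ and contract its parallelepiped towards $y$ by the factor $s=\min\{1,r/(2\operatorname{diam}K)\}$. The resulting set $A'$ satisfies $P\ge c_0s^dU_{A'}$. Let $p$ be the Taylor polynomial at $y$ of degree $j=\lceil\log_2(1/\varepsilon)\rceil$. By (2.2), $|g-p|\le\varepsilon$ on $A'$, and (2.1) gives
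$$|g(y)|=|p(y)|\le(j+1)^d\big(1+(c_0s^d)^{-1/2}\big)\varepsilon=:\varepsilon'.$$
Thus $\|g\|_K\le\varepsilon'$. If $\varepsilon'<1$ and $g\not\equiv0$, then $\log|g|/\log(1/\varepsilon')$ is a competitor, so $|g(x)|\le(\varepsilon')^{\omega_r(x)}$. In the remaining cases this bound is trivial. The assertion follows because $\omega_r\le1$. ∎

## 3 Kernels and networks

This section identifies classes for which the transfer inequalities are sharp. We use the convention $g(x)=\int\hat g(\xi)e^{i\langle\xi,x\rangle}d\xi$, and all classes satisfy $\mathcal F=-\mathcal F$.

### 3.1 Width and order

Let $M(r)$ be the smallest $M\in[0,\infty]$ with $\mathcal F\subset M\mathcal A_r$. Call a real function $g$ *attainable* on a ball $B$ if, for every $n\ge3$, some $f\in\mathcal F$ satisfies
$$\|f-g/\log n\|_B\le1/n .$$

**Definition 3.1.** The class $\mathcal F$ has *width* $h\in(0,\infty)$ if

- $M(r)<\infty$ for all $r<h$, and
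- for each $r>h$ and each ball $B$ there is $c>0$ such that all real $g$ with $|\hat g(\xi)|\le ce^{-r|\xi|}$ are attainable on $B$.

It has *order* $\rho\in[1,\infty)$ if

- $\log M(r)\le C(1+r^\rho)$ for all $r>0$, and
- there is $b>0$, and for each ball $B$ there is $c>0$, such that for every $j\ge1$ all real $g$ with $|\hat g(\xi)|\le c^j\mathbf 1\{|\xi|\le bj^{1-1/\rho}\}$ are attainable on $B$.

Consider first a stationary kernel $k(x,y)=\int e^{i\langle\xi,x-y\rangle}s(\xi)\,d\xi$ with an even probability density $s$. Its reproducing kernel Hilbert space (RKHS) has the norm $\|f\|_k^2=\int|\hat f|^2/s$.

**Proposition 3.2** (Kernels). *Let $\mathcal F$ be the unit ball of the RKHS.*

1. *If $s$ is bounded away from zero on compact sets and $-\log s(\xi)/|\xi|\to2h\in(0,\infty)$ as $|\xi|\to\infty$, then $\mathcal F$ has width $h$.*
2. *If $ce^{-C|\xi|^\beta}\le s(\xi)\le Ce^{-c|\xi|^\beta}$ with $\beta>1$, then $\mathcal F$ has order $\beta/(\beta-1)$.*
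3. *If $s$ has compact support and is bounded away from zero near the origin, then $\mathcal F$ has order $1$.*

*Proof.* The Cauchy–Schwarz inequality gives $M(r)^2\le\int e^{2r|\xi|}s(\xi)\,d\xi$. This yields the growth conditions, by Young's inequality in the second case.

For attainability it suffices to show $\|g\|_k\le1$. In the first case $\|g\|_k^2\le c^2\int e^{-2r|\xi|}s(\xi)^{-1}d\xi$, which is finite for $r>h$. In the other two cases, the integral of $1/s$ over $|\xi|\le bj^{1-1/\rho}$ is at most $C^j$ for small $b$. A sufficiently small $c$ gives the claim in each case. ∎

The rational quadratic kernel $(1+|x-y|^2/a^2)^{-\alpha}$ has a radially decreasing spectral density, which behaves like $e^{-a|\xi|}$ up to a power of $|\xi|$. Its width is therefore $a/2$. The Gaussian kernel has order $2$, and the sinc kernel has order $1$.

**Proposition 3.3** (Networks). *For $W>0$, let $\mathcal F$ consist of all finite sums*
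$$\sum_ia_i\,\sigma(\langle v_i,x\rangle-b_i),\qquad\sum_i|a_i|\le1,\quad|v_i|\le W,\quad b_i\in\mathbb R .$$
*This class has width $\pi/(2W)$ for $\sigma=\tanh$, and order $2$ for $\sigma=\operatorname{erf}$.*

*Proof.* See Appendix A. ∎

### 3.2 Least favorable functions

The lower bounds require functions that are of size $n^{-1/2}$ on $K$ and as large as possible near a given point. The next two lemmas provide them.

**Lemma 3.4** (Finite width). *Let $x_0\in\mathbb R^d$, $r>0$ and $\kappa>\omega_r(x_0)$. There are a neighborhood $U$ of $x_0$ and real functions $g_n$, $n\ge2$, with*
$$|\hat g_n(\xi)|\le e^{-r|\xi|},\qquad\|g_n\|_K\le n^{-1/2},\qquad\inf_U|g_n|\ge cn^{-\kappa/2}.$$

*Proof.* See Appendix B. ∎

**Lemma 3.5** (Finite order). *Let $x_0\in\mathbb R^d$, $\rho\ge1$, $b>0$ and $\eta\in(0,1)$. There are a neighborhood $U$ of $x_0$, integers $j\sim(1-\eta)\rho\ell_n/2$ and real functions $g_n$ with*
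$$|\hat g_n(\xi)|\le n^{-\eta/2+o(1)}\mathbf 1\{|\xi|\le bj^{1-1/\rho}\},\qquad\|g_n\|_K\le n^{-1/2},$$
$$\inf_U|g_n|\ge n^{-1/2}e^{j(V_K(x_0)-\eta-o(1))}.$$

*Proof.* Choose $a\ge1$ and $p\in\Pi_a$ with $\|p\|_K\le1$ and $|p|\ge e^{a(V_K(x_0)-\eta)}$ on a bounded neighborhood $U$ of $x_0$. Let $j$ be the largest multiple of $a$ not exceeding $(1-\eta)\rho\ell_n/2$. With $\delta=bj^{-1/\rho}/(3\sqrt d)$, set
$$\phi(x)=\prod_{i=1}^d\frac{\sin\delta x_i}{\delta x_i},\qquad g_n=n^{-1/2}p^{j/a}\phi^{j+2}.$$
The bound on $K$ follows from $|\phi|\le1$. The bound on $U$ holds because $\phi\to1$ uniformly on $U$.

The spectrum of $\phi^{j+2}$ lies in the ball of radius $\sqrt d(j+2)\delta\le bj^{1-1/\rho}$, and multiplication by a polynomial does not enlarge it. For $\delta\le1$ we have
$$|p(x)|\le C\max(1,|x|_\infty)^a\qquad\text{and}\qquad\max(1,|x|_\infty)\,|\phi(x)|\le\delta^{-1}.$$
Consequently,
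$$|\hat g_n|\le\int|g_n|\le n^{-1/2}C^j\delta^{-j}\int\phi^2\le n^{-1/2}C^jj^{j/\rho}.$$
The right side is $n^{-\eta/2+o(1)}$, since $\ell_n\log\ell_n\sim\log n$. ∎

### 3.3 The Gaussian kernel

For $k(x,y)=e^{-|x-y|^2/2}$ we can also treat points that recede from $K$ as $n$ grows. Other bandwidths follow by rescaling. The functions
$$e_\alpha(x)=e^{-|x|^2/2}\frac{x^\alpha}{\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d,$$
form an orthonormal basis of the RKHS (cf. Steinwart et al. [18]). If $J_x$ is Poisson distributed with mean $|x|^2$, the multinomial theorem gives
$$\sum_{|\alpha|=i}e_\alpha(x)^2=\Pr(J_x=i).\tag{3.1}$$
We also use the elementary bound $\Pr(J_x\ge i)\le|x|^{2i}/i!$. The following proposition shows that the data determine the expansion of $f$ up to degree about $\ell_n$, whatever the shape of $K$.

**Proposition 3.6** (Resolved degrees). *Fix $\eta\in(0,1)$. The following hold uniformly in $f$ with $\|f\|_k\le1$.*

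1. *If $\|f\|_P^2\le2/n$, then $f(x)^2\le(1+o(1))\Pr(J_x>(1-\eta)\ell_n)$, uniformly in $|x|\ge1$.*
2. *If $f$ lies in the closed span of $\{e_\alpha:|\alpha|>(1+\eta)\ell_n\}$, then $\|f\|_K^2=o(1/n)$.*

*Proof.* Let $K$ lie in the ball of radius $R$ about the origin. For the second assertion put $i=\lfloor(1+\eta)\ell_n\rfloor+1$. By (3.1) and the Cauchy–Schwarz inequality,
$$\|f\|_K^2\le R^{2i}/i!=n^{-1-\eta+o(1)}.$$

For the first assertion write $f(x)=e^{-|x|^2/2}\sum_iF_i(x)$, with $F_i$ homogeneous of degree $i$. Put $j=\lfloor\ell_n\rfloor$, so that $j!\le n$, and $p=\sum_{i\le j}F_i$. By (3.1),
$$\|p\|_P\le e^{R^2/2}\Big(\sqrt{2/n}+\frac{R^{j+1}}{\sqrt{(j+1)!}}\Big)\le\frac{C^j}{\sqrt{j!}}.$$
Lemma 2.1 gives a bound of the same form for $|p|$ on the unit ball. A univariate polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^j$ on the unit disc, and so are its coefficients. Applying this on lines through the origin yields
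$$|F_i(x)|\le\frac{C^j|x|^i}{\sqrt{j!}},\qquad i\le j.$$

Now let $j_0=\lfloor(1-\eta)\ell_n\rfloor+1$. For $|x|\ge1$ it follows that
$$e^{-|x|^2}\Big(\sum_{i<j_0}F_i(x)\Big)^2\le\delta_n\Pr(J_x=j_0),\qquad\delta_n=j_0^2\,C^{2j}\frac{j_0!}{j!}.$$
Here $\delta_n\to0$, because $j!/j_0!\ge j_0^{\,j-j_0}$ and $j-j_0\sim\eta\ell_n$. By (3.1), the terms of degree at least $j_0$ contribute at most $\Pr(J_x\ge j_0)^{1/2}$ to $|f(x)|$. Adding both parts proves the assertion. ∎

## 4 Main results

This section combines the preceding bounds with the statistical model. We first describe the estimators, and then state the minimax rates and the horizon.

### 4.1 Estimators and risk bounds

Let $\hat L(g)=\frac1n\sum_i(Y_i-g(X_i))^2$, and set
$$\Lambda=\exp(\ell_n/\log\log n),\qquad r_0=1/\log n,\qquad\mathcal G_r=\Lambda\mathcal A_r .$$
The number $\Lambda=e^{o(\ell_n)}$ eventually exceeds every power of $\log n$. We consider three estimators.

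- **Least squares** is any $\hat f\in\mathcal F$ that minimizes $\hat L$ over $\mathcal F$ up to $1/n$.
- **Kernel ridge regression** minimizes $\hat L(g)+\frac1n\|g\|_k^2$. It applies when $\mathcal F$ is the unit ball of an RKHS from Section 3.1.
- **The adaptive estimator** minimizes $\hat L$ over $\mathcal G_{\hat r}$, where $\hat r$ is the largest $r\in[r_0,n]$ with
$$\min_{\mathcal G_r}\hat L\le\min_{\mathcal G_{r_0}}\hat L+\frac{7\Lambda}n.\tag{4.1}$$

The minima and $\hat r$ exist by Montel's theorem. The rule (4.1) is a form of Morozov's discrepancy principle, applied to the width of the tube. It involves none of $\mathcal F$, $P$ and $Q$.

**Lemma 4.1** (Upper risk bound). *Let $n$ be sufficiently large, and let $r\in[r_0,n]$ satisfy $M(r)\le\Lambda$. For all $f\in\mathcal F$ and $x\in\mathbb R^d$, each of the three estimators satisfies*
$$\mathbb E(\hat f(x)-f(x))^2\le36\Lambda^4\sup\{g(x)^2:g\in\mathcal A_r,\ \|g\|_P\le n^{-1/2}\}+\frac{8\Lambda^2}n.\tag{4.2}$$
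*Kernel ridge regression moreover satisfies*
$$\mathbb E(\hat f(x)-f(x))^2\le\sup\{g(x)^2:\|g\|_k\le1,\ \|g\|_P^2\le2/n\}.\tag{4.3}$$

*Proof.* See Appendix D. ∎

The converse is Le Cam's two-point argument.

**Lemma 4.2** (Lower risk bound). *For every $f\in\mathcal F$ and every $Q$,*
$$\mathcal R_n(Q)\ge\big(1-\sqrt n\,\|f\|_K\big)\|f\|_Q^2 .$$
*This remains true if each $X_i\in K$ is chosen in dependence on the earlier observations.*

*Proof.* By the chain rule, the laws of the data under $f$ and $-f$ have Kullback–Leibler divergence at most $2n\|f\|_K^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt n\|f\|_K$. Integrating
$$\|\hat f-f\|_Q^2+\|\hat f+f\|_Q^2\ge2\|f\|_Q^2$$
against the minimum of the two laws gives the assertion. ∎

### 4.2 Minimax rates without overlap

**Theorem 4.3** (Rates of extrapolation). *Let $P$ satisfy Assumption A, and let $Q$ be any compactly supported distribution on $\mathbb R^d$.*

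1. *If $\mathcal F$ has width $h$, then*
$$\mathcal R_n(Q)=n^{-\omega+o(1)},\qquad\omega=\inf_{x\in\operatorname{supp}Q}\omega_h(x)>0 .$$
2. *If $\mathcal F$ has order $\rho$, then*
$$\mathcal R_n(Q)=\frac1n\exp\Big((\rho V+o(1))\frac{\log n}{\log\log n}\Big),\qquad V=\sup_{x\in\operatorname{supp}Q}V_K(x)<\infty .$$

*Each estimator of Section 4.1 attains these rates. The lower bounds also hold for sequential designs in $K$.*

*Proof.* Let $B$ be a ball of radius $R$ about the origin containing $K$ and $\operatorname{supp}Q$.

*Finite width, upper bound.* Fix $r<h$. Then $M(r)\le\Lambda$ for large $n$. By (4.2), Proposition 2.5 and Lemma 2.4, the risk at $x\in\operatorname{supp}Q$ is at most
$$n^{-\omega_r(x)+o(1)}\le n^{-\omega+1-r/h+o(1)},$$
uniformly in $x$ and $f$. Integrate with respect to $Q$ and let $r\uparrow h$.

*Finite width, lower bound.* Fix $\kappa\in(\omega,2)$. By Lemma 2.4 there are $x_0\in\operatorname{supp}Q$ and $r>h$ with $\omega_r(x_0)<\kappa$. Take $g_n$ and $U$ from Lemma 3.4. Attainability provides $f_n\in\mathcal F$ with $\|f_n-cg_n/\log n\|_B\le1/n$. Then $\sqrt n\|f_n\|_K\to0$. Since $Q(U)>0$ and $\kappa<2$, we also have $\|f_n\|_Q^2\ge n^{-\kappa-o(1)}$. Apply Lemma 4.2 and let $\kappa\downarrow\omega$.

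*Finite order, upper bound.* Fix $\eta\in(0,1)$ and choose $r=(\log n)^{(1-\eta)/\rho}$. For large $n$,
$$\log M(r)\le C(\log n)^{1-\eta}\le\log\Lambda .$$
By (4.2) and Proposition 2.3, the risk on $\operatorname{supp}Q$ is uniformly at most
$$e^{o(\ell_n)}\,n^{-1+V/\log(r/R)}=\frac1n\exp\Big(\Big(\frac{\rho V}{1-\eta}+o(1)\Big)\ell_n\Big).$$
Now let $\eta\downarrow0$.

*Finite order, lower bound.* Fix $x_0\in\operatorname{supp}Q$ and $\eta\in(0,1)$, and take $g_n$ from Lemma 3.5. As $c^j=n^{-o(1)}$, this function is attainable on $B$ for large $n$. Choose $f_n\in\mathcal F$ with $\|f_n-g_n/\log n\|_B\le1/n$. Again $\sqrt n\|f_n\|_K\to0$, and
$$\|f_n\|_Q^2\ge\frac1n\exp\Big(\big((1-\eta)\rho\,(V_K(x_0)-\eta)-o(1)\big)\ell_n\Big).$$
Apply Lemma 4.2, let $\eta\downarrow0$ and take the supremum over $x_0$. ∎

*Remark 4.4.* For the Gaussian kernel and $K=[-1,1]^d$, the risk at $x\notin K$ is
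$$n^{-1}\exp\big((2\operatorname{arcosh}|x|_\infty+o(1))\,\ell_n\big).$$
For tanh networks trained on a ball, the exponent is the ratio of integrals in Lemma 2.4 with $r=\pi/(2W)$. It is positive at every point and decays like $e^{-W|x|}$.

For stationary kernels, the tail of the spectral density thus decides whether a polynomial rate is possible.

**Corollary 4.5** (Trichotomy for stationary kernels). *Let $s$ be bounded away from zero on compact sets, with $-\log s(\xi)/|\xi|\to2h\in[0,\infty]$. Let the support of $Q$ be compact and not contained in $K$. Then $-\log\mathcal R_n(Q)/\log n$ converges. The limit is $0$ if $h=0$, lies in $(0,1)$ if $0<h<\infty$, and is $1$ if $h=\infty$.*

*Proof.* The middle case follows from Theorem 4.3 and Lemma 2.4.

If $h=0$, the attainability condition for finite width holds for every $r>0$. For $x_0\in\operatorname{supp}Q\setminus K$, Lemma 2.4 gives $\omega_r(x_0)\to0$ as $r\to0$. The lower bound above yields $\mathcal R_n(Q)\ge n^{-o(1)}$, while the zero estimator has risk at most $1$.

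If $h=\infty$, then $M(r)<\infty$ for every $r$. By (4.2) and Proposition 2.3, $\mathcal R_n(Q)\le n^{-1+o(1)}$. Lemma 4.2 with $f=k(x_0,\cdot)/(2\sqrt n)$ and $x_0\in\operatorname{supp}Q$ gives the converse. ∎

### 4.3 The horizon of the Gaussian kernel

Let $\mathcal F$ now be the unit ball for the kernel of Section 3.3, and write $\mathcal R_n(x)$ when $Q$ is the point mass at $x$. The zero estimator has worst case risk $1$ at every point. The next theorem describes where the data improve on it.

**Theorem 4.6** (Poisson law). *Let $P$ satisfy Assumption A. For every $\eta\in(0,1)$, uniformly in $|x|\ge1$,*
$$(1-o(1))\Pr\big(J_x>(1+\eta)\ell_n\big)\le\mathcal R_n(x)\le(1+o(1))\Pr\big(J_x>(1-\eta)\ell_n\big).$$
*Kernel ridge regression satisfies the upper bound.*

*Proof.* The upper bound follows from (4.3) and the first part of Proposition 3.6. For the lower bound, project $k(x,\cdot)$ onto the span in the second part of that proposition and normalize. By (3.1), the resulting function satisfies $f(x)^2=\Pr(J_x>(1+\eta)\ell_n)$. Lemma 4.2 completes the proof. ∎

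**Corollary 4.7** (Range of extrapolation). *The following hold for every $P$ satisfying Assumption A.*

1. *For each $\eta\in(0,1)$,*
$$\sup_{|x|^2\le(1-\eta)\ell_n}\mathcal R_n(x)\to0\qquad\text{and}\qquad\inf_{|x|^2\ge(1+\eta)\ell_n}\mathcal R_n(x)\to1 .$$
2. *If $|x_n|^2=\ell_n^\theta$ with $0<\theta<1$, then $\mathcal R_n(x_n)=n^{-(1-\theta)+o(1)}$.*
3. *If $Q=N(0,\tau^2I_d)$, then $\mathcal R_n(Q)=q^{(1+o(1))\ell_n}$ with $q=2\tau^2/(1+2\tau^2)$.*

*Proof.* On the unit ball, kernel ridge regression has risk at most $n^{-1+o(1)}$ uniformly, by the proof of Theorem 4.3. Outside it, the first assertion follows from Theorem 4.6 with $\eta/2$ and Chebyshev's inequality.

For the second, let $i\sim c\,\ell_n$. Stirling's formula and
$$e^{-|x_n|^2}\frac{|x_n|^{2i}}{i!}\le\Pr(J_{x_n}\ge i)\le\frac{|x_n|^{2i}}{i!}$$
show that this probability is $n^{-c(1-\theta)+o(1)}$. Take $c=1\pm\eta$ and let $\eta\downarrow0$.

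For the third, the Poisson mixture is negative binomial:
$$\int\Pr(J_x=i)\,Q(dx)=\frac{\Gamma(i+d/2)}{i!\,\Gamma(d/2)}(1-q)^{d/2}q^i .$$
Integrating the bound for kernel ridge regression gives $\mathcal R_n(Q)\le q^{(1-\eta+o(1))\ell_n}$. Conversely, let $i=\lfloor(1+\eta)\ell_n\rfloor+1$. There are at most $(i+1)^d$ indices with $|\alpha|=i$. By (3.1), one of them satisfies $\|e_\alpha\|_Q^2\ge q^{i+o(i)}$. Apply Proposition 3.6 and Lemma 4.2, and let $\eta\downarrow0$. ∎

When $K$ is a ball, the rate in Theorem 4.3 can be sharpened to within a power of $\log n$.

**Proposition 4.8** (Balls). *Let $K$ be the ball of radius $a$ about the origin, and fix $x$ with $|x|>a$. Put $V=\operatorname{arcosh}(|x|/a)$, and let $m$ be the largest integer with $m!\,(2/a)^{2m}\le n$. For large $n$,*
$$c\,\frac{e^{2mV}}n\le\mathcal R_n(x)\le C\,\frac{e^{2mV}}n\log^{2d}n .$$

*Proof.* See Appendix C. ∎

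## 5 Summary

The minimax risk outside the training region is governed by the complex analytic extension of the function class and by an extremal function of the region. Classes of finite width extrapolate at a polynomial rate, and classes of finite order at a nearly parametric rate. A single estimator attains all these rates from the training sample alone. For the Gaussian kernel, extrapolation ends at distance $(1+o(1))\sqrt{\ell_n}$, independently of the size and shape of the region.

The results concern fixed dimension and designs satisfying Assumption A. Theorem 4.3 identifies the exponents but leaves their lower order terms open, and we make no claim about the running time of the adaptive estimator.

## References

[1] D. Batenkov, L. Demanet and H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems* 35, 2019.

[2] J.-P. Demailly. Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.* 1, 1992.

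[3] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 2019.

[4] P. Dommel and A. Pichler. On the approximation of kernel functions. arXiv preprint, 2024.

[5] K. Dong and T. Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*, 2023.

[6] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.

[7] Extrapolation beyond overlap: Minimax risk and model sensitivity. arXiv:2612.45279.

[8] Y. Grabovsky and N. Hovsepyan. Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. *Inverse Problems* 36, 2020.

[9] A. Kalavasis, I. Zadik and M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv preprint, 2024.

[10] T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974.

[11] M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.

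[12] S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.* 49, 2021.

[13] C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.* 51, 2023.

[14] W. Mou, P. Ding, M. J. Wainwright and P. L. Bartlett. Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv preprint, 2023.

[15] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.* 360, 2022.

[16] T. Ohsawa. On the extension of $L^2$ holomorphic functions II. *Publ. RIMS* 24, 1988.

[17] R. Pathak, M. J. Wainwright and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Ann. Statist.* 52, 2024.

[18] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 2006.

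[19] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT* 60, 2020.

[20] E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. In *mODa 9*, 2010.

[21] V. P. Zakharyuta. Extremal plurisubharmonic functions, Hilbert scales, and the isomorphism of spaces of analytic functions of several variables I, II. *Teor. Funktsii Funktsional. Anal. i Prilozhen.*, 1974.

[22] P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

## A Networks

This appendix proves Proposition 3.3 by a Fourier representation in the manner of Barron. The growth conditions follow from
$$|\tanh(u+iy)|\le\max(1,|\tan y|)\quad(|y|<\pi/2),\qquad|\operatorname{erf}(u+iy)|\le1+2|y|e^{y^2}.$$

For attainability, let $\chi(t)=\int\sigma'(u)e^{-itu}du$. This equals $\pi t/\sinh(\pi t/2)$ for tanh and $2e^{-t^2/4}$ for erf. For $\xi\ne0$ put $t=|\xi|/W$ and $u=\langle W\xi/|\xi|,x\rangle$. Then
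$$\chi(t)\,e^{i\langle\xi,x\rangle}=\int_{\mathbb R}\sigma'(u-b)e^{itb}\,db .$$
On a given ball $B$ we have $|u|\le u_0$ for some $u_0$. Restricting the integral to $|b|\le H:=u_0+\log n$ changes it by at most $C/n$. Integration by parts turns the restricted integral into
$$\sigma(u+H)e^{-itH}-\sigma(u-H)e^{itH}+it\int_{-H}^H\sigma(u-b)e^{itb}\,db .$$
This is a mixture of admissible neurons with total variation at most $2H(1+t)$.

Integrate against $\hat g(\xi)/(\chi(t)\log n)$, take real parts, and set
$$D=\int\frac{(1+t)\,|\hat g(\xi)|}{\chi(t)}\,d\xi .$$
On $B$, the function $g/\log n$ is then within $CD/n$ of a mixture with total variation at most $2(u_0+1)D$. The parameters of this mixture range over a compact set, so finite sums with no larger total variation approximate it uniformly on $B$. Hence $g$ is attainable whenever $D$ is sufficiently small.

For tanh we have $1/\chi(t)\le e^{\pi|\xi|/(2W)}$. Thus $|\hat g|\le ce^{-r|\xi|}$ with $r>\pi/(2W)$ implies $D\le Cc$. For erf, the bound $|\hat g|\le c^j\mathbf 1\{|\xi|\le\sqrt j\}$ implies $D\le(Cc)^j$. A small $c$ gives the assertion in both cases. ∎

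## B Holomorphic approximation of competitors

This appendix proves Lemma 3.4. We use the following case of the $L^2$ extension theorem of Ohsawa [16]. Its use for approximating plurisubharmonic functions is due to Demailly [2].

**Theorem B.1.** *Let $\Omega\subset\mathbb C^d$ be pseudoconvex, let $\varphi$ be plurisubharmonic on $\Omega$, and let $x_0\in\Omega$ satisfy $\varphi(x_0)>-\infty$. There is a holomorphic $F$ on $\Omega$ with $F(x_0)=e^{\varphi(x_0)/2}$ and*
$$\int_\Omega\frac{|F(z)|^2e^{-\varphi(z)}}{(1+|z-x_0|^2)^{d+1}}\,dz\le C_d,$$
*where $dz$ is Lebesgue measure and $C_d$ depends only on $d$.*

*Proof of Lemma 3.4.* By Lemma 2.4 there is $r'>r$ with $\omega_{r'}(x_0)<\kappa$. Choose a competitor $u$ on $S_{r'}$ and $\eta\in(0,1)$ with
$$u(x_0)>-\kappa(1-\eta).$$
By upper semicontinuity and compactness, there is $\delta\in(0,r'-r)$ such that $u\le-1+\eta$ on the complex $\delta$-neighborhood of $K$.

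For $t>0$, apply Theorem B.1 to the convex domain $S_{r'}$ and $\varphi=2tu$. The mean value inequality on balls of radius $\delta$ gives
$$|F(z)|\le C(1+|z|)^{d+1}\quad\text{on }S_r,\qquad\|F\|_K\le Ce^{-(1-\eta)t},$$
with $C$ independent of $t$. Replacing $F$ by $(F(z)+\overline{F(\bar z)})/2$ preserves these bounds and the value at $x_0$, and makes $F$ real on $\mathbb R^d$.

Set $G(z)=cF(z)\exp(-\sum_iz_i^2)$ and $q=e^{-(1-\eta)t}$. For a small $c$ independent of $t$,
$$|G(z)|\le e^{-|\operatorname{Re}z|^2/2}\quad\text{on }S_r,\qquad\|G\|_K\le q .$$
Moreover $G(x_0)=ce^{-|x_0|^2}e^{tu(x_0)}$, which exceeds $q^\kappa$ for large $t$. Fix such a $t$, and let $U$ be a real neighborhood of $x_0$ on which $G>q^\kappa$.

Let $N\ge1$ be the smallest integer with $q^N\le n^{-1/2}$, and put $g_n=G^N$. Then $\|g_n\|_K\le n^{-1/2}$, and $g_n\ge q^\kappa n^{-\kappa/2}$ on $U$. Finally, $|g_n(z)|\le e^{-|\operatorname{Re}z|^2/2}$ on $S_r$. Shifting the Fourier integral to $\mathbb R^d-is\xi/|\xi|$ and letting $s\uparrow r$ gives $|\hat g_n(\xi)|\le e^{-r|\xi|}$. ∎

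## C Euclidean balls

Throughout this appendix, $K$ is the ball of radius $a$ about the origin and $\theta=x/|x|$.

*Proof of the third assertion of Lemma 2.4.* The map $\zeta\mapsto\zeta\theta$ sends the strip $|\operatorname{Im}\zeta|<r$ into $S_r$ and $[-a,a]$ into $K$. The map $z\mapsto\sum_i\theta_iz_i$ does the converse. Composing competitors with these maps reduces the assertion to $d=1$.

The function $\cosh(\pi z/r)$ maps the half strip $\{\operatorname{Re}z>0,\ 0<\operatorname{Im}z<r\}$ onto the upper half plane. Hence $I$ extends holomorphically to this half strip, is bounded there, and vanishes at infinity. Its derivative is real on $(a,\infty)$ and purely imaginary on the rest of the boundary. Therefore $\operatorname{Re}I$ equals $I(a)$ on $[0,a]$ and $0$ on the upper edge. Its normal derivative vanishes on $(a,\infty)$ and on the vertical edge.

Even reflection across both axes extends $\operatorname{Re}I/I(a)$ to a bounded harmonic function $H$ on the slit strip. It has the boundary values $1$ on $[-a,a]$ and $0$ on both edges. Thus $-H$ is a competitor, and it dominates all others by the Phragmén–Lindelöf principle. ∎

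*Proof of Proposition 4.8.* For the upper bound we use (4.3). Let $\|f\|_k\le1$ and $\|f\|_P^2\le2/n$. Proposition 2.5, applied to a constant multiple of $f$, gives $\|f\|_K\le Cn^{-1/2}\log^dn$.

The function $G(\zeta)=e^{\zeta^2/2}f(\zeta\theta)$ is entire, and $|G(\zeta)|\le e^{|\zeta|^2/2}$ by the Cauchy–Schwarz inequality. Expand it as $G=\sum_jc_jT_j(\cdot/a)$. Its size on $[-a,a]$ gives
$$|c_j|\le Cn^{-1/2}\log^dn .$$
For $j>m$, Cauchy's estimate on the Bernstein ellipse with parameter $\varrho=2\sqrt j/a$ and Stirling's formula give
$$|c_j|\le2\varrho^{-j}e^{a^2(\varrho+1/\varrho)^2/8}\le Cj^{1/4}\frac{(a/2)^j}{\sqrt{j!}}.$$
We have $T_j(|x|/a)\le e^{jV}$. Use the first bound for $j\le m$ and the second for $j>m$. The terms of the second sum decrease geometrically, and $(a/2)^{m+1}/\sqrt{(m+1)!}<n^{-1/2}$. Hence $|f(x)|\le Cn^{-1/2}e^{mV}\log^dn$.

For the lower bound let $f_0(y)=e^{-|y|^2/2}T_m(\langle\theta,y\rangle/a)$. Recall that
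$$T_m(t)=\frac m2\sum_{i\le m/2}(-1)^i\frac{(m-i-1)!}{i!\,(m-2i)!}(2t)^{m-2i},$$
and that $e^{-|y|^2/2}\langle\theta,y\rangle^j$ has norm $\sqrt{j!}$. From $m/2\le m-i$ and $((m-i)!)^2\le m!\,(m-2i)!$ we obtain
$$\|f_0\|_k\le\sqrt{m!}\,(2/a)^m\sum_i\frac{(a^2/4)^i}{i!}\le e^{a^2/4}\sqrt n .$$
Also $\|f_0\|_K\le1$ and $f_0(x)\ge ce^{mV}$. Lemma 4.2 with $f=e^{-a^2/4}f_0/(2\sqrt n)$ gives the assertion. ∎

## D Concentration

This appendix proves Lemma 4.1. We start with a uniform bound for the empirical risk.

**Lemma D.1.** *Let $n$ be sufficiently large, and let the regression function $f$ belong to $\mathcal G_{r_0}$. With probability at least $1-2/n$,*
$$\hat L(g)-\hat L(f)\ge\frac{\|g-f\|_P^2}{2\Lambda^2}-\frac{7\Lambda}n\qquad\text{for all }g\in\mathcal G_{r_0}.$$

*Proof.* Cover $K$ by $O(\log^dn)$ balls of radius $r_0/2$. By (2.2), on each ball every $g\in\mathcal G_{r_0}$ is within $1/(4n)$ of a polynomial of degree $O(\log n)$ that is bounded by $2\Lambda$. These polynomials lie in a space of dimension $O(\log^dn)$. The volumetric bound thus yields a $1/n$-net of $\mathcal G_{r_0}$ for $\|\cdot\|_K$ whose size $N$ satisfies $\log N=O(\log^{2d+1}n)$.

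Fix $g$ in the net, and put $\Delta=g-f$ and $D_i=\Delta(X_i)^2-2Z_i\Delta(X_i)$. Then $\hat L(g)-\hat L(f)=\frac1n\sum_iD_i$. Using $|\Delta|\le2\Lambda$, $\Lambda\ge2$ and $e^{-s}\le1-s/(1+s)$, we find
$$\mathbb E\,e^{-D_i/4}=\mathbb E\,e^{-\Delta(X_i)^2/8}\le\exp\Big(-\frac{\|\Delta\|_P^2}{8\Lambda^2}\Big).$$
By Markov's inequality and a union bound, with probability at least $1-1/n$ all elements of the net satisfy
$$\hat L(g)-\hat L(f)\ge\frac{\|g-f\|_P^2}{2\Lambda^2}-\frac{4\log(nN)}n .$$
By Chebyshev's inequality, $\frac1n\sum_i|Z_i|\le\Lambda$ with probability at least $1-1/n$. On this event, passing to a nearest element of the net changes $\hat L$ by at most $6\Lambda/n$ and the squared distance to $f$ by at most $4\Lambda/n$. The assertion follows, since $4\log(nN)+2/\Lambda\le\Lambda$ for large $n$. ∎

*Proof of Lemma 4.1.* By assumption, $\mathcal F\subset\mathcal G_r$. On the event of Lemma D.1,
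$$\hat L(f)\le\min_{\mathcal G_{r_0}}\hat L+7\Lambda/n,$$
so $r$ satisfies (4.1) and $\hat r\ge r$. On this event, both least squares and the adaptive estimator therefore belong to $\mathcal G_r$ and satisfy $\hat L(\hat f)\le\hat L(f)+7\Lambda/n$. Lemma D.1 then gives $\|\hat f-f\|_P^2\le28\Lambda^3/n$.

Consequently $g=(\hat f-f)/(6\Lambda^2)$ lies in $\mathcal A_r$ and satisfies $\|g\|_P\le n^{-1/2}$. Outside the event we still have $|\hat f-f|\le2\Lambda$ on $\mathbb R^d$. This proves (4.2) for these two estimators.

For kernel ridge regression we use rank one updates, similarly to Mourtada and Rosasco [15]. Write $k_x=k(x,\cdot)$ and $A=I+\sum_ik_{X_i}\otimes k_{X_i}$. Then
$$\hat f-f=A^{-1}\Big(\sum_iZ_ik_{X_i}-f\Big).$$
Given the design, the mean squared error at $x$ is at most
$$\|A^{-1}k_x\|_k^2+\langle A^{-1}k_x,(A-I)A^{-1}k_x\rangle_k=\langle k_x,A^{-1}k_x\rangle_k .$$

Let $\Sigma=\mathbb E\,k_X\otimes k_X$. For a fixed operator $B\succeq I$, the Sherman–Morrison formula and $\|k_X\|_k=1$ give
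$$\mathbb E(B+k_X\otimes k_X)^{-1}\preceq B^{-1}-\tfrac12B^{-1}\Sigma B^{-1}\preceq(B+\tfrac12\Sigma)^{-1}.$$
Integrating out the design points one at a time yields $\mathbb EA^{-1}\preceq(I+\frac n2\Sigma)^{-1}$. Hence
$$\mathbb E(\hat f(x)-f(x))^2\le\big\langle k_x,(I+\tfrac n2\Sigma)^{-1}k_x\big\rangle_k=\sup\big\{g(x)^2:\|g\|_k^2+\tfrac n2\|g\|_P^2\le1\big\}.$$
This implies (4.3). Dividing the functions in (4.3) by $6\Lambda^2$ gives (4.2). ∎
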